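# ONE RECURRENT NEURAL NETWORK IS A UNIVERSAL FILTER, WITH OPTIMAL MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-uniform approximation theorems for recurrent neural network (RNN) filters construct a separate network for each system. We show that the quantifiers can be exchanged. Consider the uniformly stable systems with nondegenerate Gaussian process noise whose $n$-dimensional state is observed in Gaussian noise. The dynamics need only be measurable, and the optimal filter need not be finite dimensional or contractive. We prove that (informally)

$$\forall\epsilon>0,\ \exists\text{ RNN based filter},\ \forall\text{ systems}:\quad \limsup_{k\to\infty}\big\|\hat x_{k|k}-\mathbb E[x_k|Y_k]\big\|<\epsilon .$$

The network has $O(\log^{2n+1}(1/\epsilon))$ hidden units, each carrying one bit. Every filter with this property needs that many bits, up to a constant factor. If the sensor is also unknown and has $m$ outputs, the same holds for its noise-free output, with the sharp exponent $2n+m+1$. For state estimation in a compact family with arbitrary sensors, common networks exist exactly when the law of the observations determines the optimal filter.

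## 1 INTRODUCTION

An RNN and a Bayesian filter both compress a growing record of observations into a recursively updated state. A Bayesian filter also needs a model. We ask whether an RNN needs one, and how much memory it costs to do without it. We study the system

$$\begin{cases}x_k=f(x_{k-1})+g(x_{k-1})w_{k-1},\\ y_k=h(x_k)+v_k,\end{cases}\tag{1}$$

with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The variables $x_0$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,I)$ are all independent. Any known nonsingular observation covariance reduces to $I$ by whitening. Put $Y_k=(y_1,\dots,y_k)$.

Lo (1994) approximated optimal filters by RNNs on finite horizons. Our starting point is Theorem 4 of *Recurrent Neural Networks are Universal Filters*, cited below as [UF]. It gives an asymptotic bound when the optimal filter is finite dimensional and its recursion is a contraction; see also Chen et al. (2023). Bishop & Bonilla (2023) obtain a time-uniform bound for stationary observations under contraction on average; see also Bishop (2022). Sun et al. combine RNNs with a spectral method for stable filtering problems. In all of these works the network depends on the system.

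The closest work in spirit is Lo & Guo (2016). They use Lo's theorem to show that a fixed-weight neural filter adapts to an observable random environment. Our guarantee is worst-case over a nonparametric class and comes with matching memory bounds. Weissman et al. (2007) and Moon & Weissman (2008) construct universal filters for finite alphabets, with memory that grows in time. For a known two-state hidden Markov model, Feng & Meng (2026) show that prediction takes $\Theta(\log(1/\epsilon))$ bits.

With $L=\log(1/\epsilon)$, our **contributions** are the following.

- **One network for all systems (Thm. 1).** Its hidden dimension is $O(L^p)$ and its size is $O(L^p\log^CL)$. Here $p=2n+1$ for a directly observed state, and $p=2n+m+1$ for the output of an unknown sensor.
- **State estimation with arbitrary sensors (Thm. 2).** Each system has a network of polylogarithmic size. A compact family has common networks of every accuracy if and only if it is identifiable.
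- **Optimality (Thm. 3).** In both cases of Thm. 1, every filter needs $\Omega(L^p)$ bits, even with unlimited computation and a free clock.

Our hypotheses and those of [UF] are not nested. We assume nothing about the optimal filter, but we require stable dynamics, a sensor of linear growth and nondegenerate process noise. Remark 1 shows that the last condition cannot simply be dropped.

Several tools are borrowed. Grid filters are classical (Kitagawa (1987)), and the splitting of a Gaussian over a lattice is familiar from Regev (2009) and Peikert (2010). We estimate risks by the identity of Stein (1981), in a finite-difference form related to Ramani et al. (2008). High-gain simulation of automata follows Omlin & Giles (1996). Lem. 2 combines the conditional-chain viewpoint of van Handel (2009) with a pigeonhole step like those of Sharan et al. (2018) and Park & Tu (2026).

## 2 PRELIMINARY: THE SYSTEMS AND THEIR OPTIMAL FILTERS

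We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $\Sigma=gQg^T$. Fix $0<\rho<1$ and $K\ge1$.

**Assumption 1.** *The maps $f,g,h$ are Borel, and $\mathbb E e^{a|x_0|^2}<\infty$ for some $a>0$. For some norm with $|x|\le|x|_*\le K|x|$ and for all $x$,*

$$|f(x)|_*\le\rho|x|_*+K,\qquad K^{-1}I\preccurlyeq\Sigma(x)\preccurlyeq KI,\qquad |h(x)|\le K(1+|x|).$$

Let $\mathcal S$ be the class of these systems. Let $\mathcal S_0$ be the subclass with $m=n$ and $h(x)=x$. Every linear Gaussian system with spectral radius below one and $\Sigma\succ0$ lies in $\mathcal S$ for suitable $\rho,K$.

The constants $C,c>0$ and those in $O(\cdot)$ depend only on $n,m,\rho,K$, and $\epsilon$ is sufficiently small. The *target* $t_k=t(x_k)$ is either $x_k$ or $h(x_k)$.

**Definition 1.** *A filter with output $\hat t_k$ is said to $\epsilon$-serve a family of systems if every system in the family satisfies*

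$$\limsup_{k\to\infty}\big\|\hat t_k-\mathbb E[t_k|Y_k]\big\|<\epsilon.$$

By orthogonality,

$$\big\|\hat t_k-\mathbb E[t_k|Y_k]\big\|^2=\|\hat t_k-t_k\|^2-\big\|t_k-\mathbb E[t_k|Y_k]\big\|^2.\tag{2}$$

If two laws are at total variation (TV) distance $\delta$ and $\|\ell\|\le M$ under both, Cauchy–Schwarz gives

$$|\mathbb E\ell-\mathbb E'\ell|\le2M\sqrt\delta.\tag{3}$$

Moreover, the minimum mean square error (MMSE) is TV-continuous among laws with $\mathbb E|t|^4\le C$. Indeed, clipping $t$ at level $R$ changes the root MMSE by $O(1/R)$, and the MMSE of a bounded target is TV-Lipschitz.

**Lemma 1.** *Each system in $\mathcal S$ has a unique invariant law $\pi$. Given $x_0=x$, the law of $x_j$ is within $C(1+|x|)e^{-cj}$ of $\pi$ in TV and has fourth moment at most $C(1+|x|^4)$. The bound $\mathbb E e^{c|x_k|^2}\le C$ holds in stationarity, and for all large $k$ under any admissible initial law.*

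*Proof.* See Appendix A.1. □

Write $\mathbb E_\pi$ for stationary expectation and put $e_j=\mathbb E_\pi|t_j-\mathbb E_\pi[t_j|Y_j]|^2$. By stationarity, $e_j$ is nonincreasing.

**Lemma 2.** *For every system in $\mathcal S$ and every $T\ge1$,*

$$\liminf_{k\to\infty}\big\|t_k-\mathbb E[t_k|Y_k]\big\|^2\ge e_T-CT^{-c}.$$

*Proof.* See Appendix A.2. □

From now on $T\le\epsilon^{-C}$ is a power of two for which the last term is at most $\epsilon^2/4$.

## 3 ARCHITECTURE OF THE RNN BASED FILTER

An RNN based filter has the form

$$s_k=\tilde\Psi(s_{k-1},y_k)\in\mathbb R^d,\qquad \hat t_k=\tilde\Gamma(s_k).$$

Here $\tilde\Psi$ is a feedforward network whose connections may skip layers, and $\tilde\Gamma$ is affine. This is the architecture of [UF] with its prediction and update networks merged. The *size* is the number of neurons and nonzero weights.

The activation is any fixed continuous function with distinct finite limits at $\pm\infty$, such as $\tanh$. ReLU is covered too, since $u_+-(u-1)_+$ is such a function.

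We design our networks in an intermediate form.

**Definition 2 (Digital filter).** *A digital filter has a state in $\{0,1\}^d$. It reads $[y_k]$, obtained by rounding each coordinate of $y_k$ down to a uniform grid of $2^b$ points, with saturation at both ends. A Boolean circuit of $W$ gates with fan-in at most two updates the state. The output is a fixed-point vector stored in the state.*

A continuous network cannot round exactly, so its state will occasionally be corrupted. The next lemma uses the observation noise to restore a binary state after such an event.

**Lemma 3.** *Suppose a digital filter and a time $k_*$ satisfy*

$$\int\max_{s\in\{0,1\}^d}\mathbb E\big[|\hat t_{k_*}-t_{k_*}|^2\,\big|\,x_0=x,\ s_0=s\big]\,\pi(dx)\le e_T+\epsilon^2/2\tag{4}$$

*for every system in a subfamily of $\mathcal S$. Then some RNN based filter of hidden dimension $d$ and size $O(W+d+b^2)$ $\epsilon$-serves that family from every initial hidden state. So does the digital filter itself.*

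*Proof.* See Appendix A.3. □

## 4 ONE RNN BASED FILTER SERVES ALL SYSTEMS

This section answers three questions.

1. Can the weights be chosen without knowing the system?
2. When can the state be estimated through an arbitrary sensor?
3. How much memory is necessary?

### 4.1 UNKNOWN SYSTEMS CAN BE FILTERED BY A FIXED RNN

We treat two cases together.

| Case | Family | Target | Exponent $p$ |
|---|---|---|---|
| Direct | $\mathcal S_0$ | $x_k$ | $2n+1$ |
| General | $\mathcal S$ | $h(x_k)$ | $2n+m+1$ |

Let $r$ be the least power of two with $r^2\ge C_0L$, where $C_0$ is a large constant. We use the quantizer of mesh $2^{-r^2}$ on $[-2r,2r)$, so $b=O(L)$. The key lemma describes every optimal filter by $O(L^p)$ bits.

**Lemma 4.** *In either case there are $B=O(L^p)$ and maps $F_\omega$, $\omega\in\{0,1\}^B$, from finite observation strings to $[-r,r]^{\dim t}$, with the following properties.*

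*(i) $F_\omega$ sees each observation only through $[y]$ clamped to $[-r,r]^m$. One circuit with $O(L^p\log^CL)$ gates takes $\omega$, $[y_j]$ and a register of $O(L^{n+1})$ bits, initialized from $\omega$. It returns $F_\omega(Y_j)$, as an $O(L)$-bit vector, and the updated register.*

*(ii) For every system in the family there is an $\omega$ such that*

$$\mathcal R(\omega,j):=\mathbb E_\pi|F_\omega(Y_j)-t_j|^2\le e_T+\epsilon^2/10\qquad(T<j\le2T).$$

*The general case also holds for the target $x_k$.*

*Proof.* See Appendix A.4. □

**Theorem 1.** *In either case there is one RNN based filter, of hidden dimension $O(L^p)$ and size $O(L^p\log^CL)$, such that*

$$\limsup_{k\to\infty}\big\|\hat t_k-\mathbb E[t_k|Y_k]\big\|<\epsilon$$

*for every system in the family and every initial hidden state. A digital filter with $O(L^p)$ bits has the same guarantee.*

*Proof.* We build a digital filter that repeatedly tests all $\omega$ and runs the best one. By Lem. 3 it suffices to verify (4).

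**Step 1: Estimating the risk from observations.** In both cases $y_j=t_j+v_j$. For $F=F_\omega(Y_j)$, therefore,

$$\mathcal R(\omega,j)-\mathbb E_\pi|t_0|^2=\mathbb E_\pi\big[|F|^2-2F\cdot y_j+2F\cdot v_j\big].$$

Let $0<\kappa\le1$ be a multiple of the mesh. Let $F_i^+$ be the $i$-th coordinate of $F_\omega$ after $\kappa$ is added to the $i$-th coordinate of $y_j$. It is computable from the quantized input. The Gaussian shift formula gives

$$\mathbb E_\pi F_i^+=\mathbb E_\pi\big[F_ie^{\kappa v_{j,i}-\kappa^2/2}\big].$$

For a standard normal $v$,

$$\big\|\kappa^{-1}(e^{\kappa v-\kappa^2/2}-1)-v\big\|^2=\kappa^{-2}(e^{\kappa^2}-1-\kappa^2)\le\kappa^2.$$

Hence the observable score

$$S=|F|^2-2F\cdot[y_j]+\frac2\kappa\sum_{i=1}^m(F_i^+-F_i)$$

satisfies

$$\big|\mathbb E_\pi S-\mathcal R(\omega,j)+\mathbb E_\pi|t_0|^2\big|\le Cr(\kappa+e^{-cr^2})\le\epsilon^2/40,\tag{5}$$

when $\kappa$ is a sufficiently small power of two of order $\epsilon^2/r$. Also $|S|\le Cr^2/\kappa$.

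**Step 2: Selection.** A *block* consists of $2T$ steps. An *epoch* devotes $J$ consecutive blocks to each pair $(\omega,j)$ with $T<j\le2T$, in lexicographic order. Its length is $P=2^{B+1}T^2J$. We take $J$ to be a power of two, so a binary clock modulo $P$ keeps the schedule.

In each block the filter computes $S$ from the first $j$ observations of that block. It averages over the $J$ blocks, takes the maximum over $j$, and keeps the $\omega$ with the smallest maximum. This string $\hat\omega$ is the *winner*. All testing registers are reset when an epoch begins.

Consider an epoch in stationarity. By Lem. 1, scores from blocks $l$ apart have covariance at most $Cr^4\kappa^{-2}e^{-cl}$ in absolute value. Each average therefore has variance at most $Cr^4/(\kappa^2J)$. By Chebyshev's inequality and a union bound, we can choose $J\le2^B\epsilon^{-C}$ so that, with probability at least $1-\epsilon^3$, all $2^BT$ averages are within $\epsilon^2/40$ of their means.

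On this event, (5) and Lem. 4 give $\max_j\mathcal R(\hat\omega,j)\le e_T+\epsilon^2/5$. Since always $\mathcal R\le Cr^2$,

$$\mathbb E_\pi\max_{T<j\le2T}\mathcal R(\hat\omega,j)\le e_T+3\epsilon^2/10.\tag{6}$$

**Step 3: Output.** Run two further copies of the recursion in Lem. 4. Each restarts every $2T$ steps, and their restarts are $T$ steps apart. A copy that restarts during epoch $l$ loads the winner of epoch $l-2$ and keeps it until its next restart. The output comes from the copy that has read more than $T$ observations.

Set $k_*=5P$. The output at time $k_*$ depends only on the initial clock value and on $y_{P+1},\dots,y_{5P}$. At least $P$ steps separate the epoch that selected $\hat\omega$ from the window on which $F_{\hat\omega}$ is evaluated.

Fix $x_0=x$ and any initial state. First replace the law of $x_P$ by $\pi$. Then replace the final window, together with its signal, by an independent stationary one. By Lem. 1 and (3), these replacements change the expected loss by at most $Cr^2(1+|x|)^3e^{-cP}$. After them the expected loss is bounded by (6). Integrating over $\pi$ proves (4).

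**Step 4: Size.** The filter stores a bounded number of $B$-bit strings and recursion registers. Its clock and accumulators have $O(B+L)$ bits. Each step uses $O(m)$ copies of the circuit in Lem. 4, and $O(B+L^2)$ further gates for scoring, adding, comparing and copying. Thus $d=O(L^p)$ and $W=O(L^p\log^CL)$. □

### 4.2 IDENTIFIABILITY IS THE ONLY OBSTRUCTION TO STATE ESTIMATION

With an arbitrary sensor, the observations may not distinguish $x_k$ from, say, $-x_k$. Some condition on the family is then unavoidable.

A *compact family* is a subfamily of $\mathcal S$ indexed by $\theta$ in a compact metric space, with $f_\theta(x),\Sigma_\theta(x),h_\theta(x)$ continuous in $\theta$ for each $x$. All admissible initial laws are included. For the two-sided stationary process, let $\mathbb Q_\theta$ be the law of $(y_k)_{k\le0}$ and put $m_\theta=\mathbb E_\theta[x_0\mid y_k,\ k\le0]$.

**Definition 3.** *The family is identifiable if $\mathbb Q_\theta=\mathbb Q_{\theta'}$ implies $m_\theta=m_{\theta'}$, $\mathbb Q_\theta$-almost surely.*

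**Theorem 2.** *Let the target be $x_k$.*

*(a) Each system in $\mathcal S$ is $\epsilon$-served by an RNN based filter of hidden dimension $O(L^{n+1})$ and size $O(L^{2n+m+1}\log^CL)$.*

*(b) A compact family is $\epsilon$-served by a single RNN based filter for each $\epsilon>0$ if and only if it is identifiable.*

*Proof.* (a) Wire the string $\omega$ of Lem. 4(ii) into the circuit. Keep only the two output copies and a clock modulo $2T$. By Lem. 1 and (3), condition (4) holds for large $k_*$.

(b) *Necessity.* Suppose $\mathbb Q_\theta=\mathbb Q_{\theta'}$, and start both systems in stationarity. A common filter gives

$$\limsup_{k\to\infty}\big\|\mathbb E_\theta[x_k|Y_k]-\mathbb E_{\theta'}[x_k|Y_k]\big\|\le2\epsilon$$

under the common observation law. By stationarity and martingale convergence, the left side equals $\|m_\theta-m_{\theta'}\|$. Let $\epsilon\to0$.

*Sufficiency.* Starting from $x_0=0$, the density of $(x_i,y_i)_{1\le i\le j}$ is pointwise continuous in $\theta$. Scheffé's lemma and the uniform convergence in Lem. 1 show that the stationary finite-dimensional laws are TV-continuous in $\theta$. Hence, for bounded $F$,

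$$\Delta(F,\theta):=\mathbb E_\theta|F(Y_T)-x_T|^2-e_T(\theta)=\mathbb E_\theta\big|F(Y_T)-\mathbb E_\theta[x_T|Y_T]\big|^2$$

is continuous in $\theta$. By identifiability and the tower property, it depends on $\theta$ only through $\mathbb Q_\theta$. Dyadic step functions with dyadic values are dense in $L^2$. Compactness therefore gives a finite set $\mathcal F$ of them with $\min_{F\in\mathcal F}\Delta(F,\theta)<\epsilon^2/8$ for all $\theta$.

Enumerate the cylinder events whose bases are bounded dyadic boxes. Let $\iota(\theta)$ list the stationary probabilities of the first $l$ of them. For some $l$ and some $\eta>0$,

$$|\iota(\theta)-\iota(\theta')|\le2\eta\quad\Longrightarrow\quad\max_{F\in\mathcal F}|\Delta(F,\theta)-\Delta(F,\theta')|\le\epsilon^2/8.$$

Otherwise a limit of counterexamples, as $l\to\infty$ and $\eta\to0$, would have equal observation laws and different values of $\Delta$.

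The filter estimates $\iota(\theta)$ by frequencies over a long stretch of past observations. It finds a $\theta'$ with $\iota(\theta')$ nearest to the estimate. It then applies the best $F\in\mathcal F$ for $\theta'$ to the last $T$ observations. We leave a long gap between the stretch and this window.

By Lem. 1, the estimate is $\eta$-accurate with probability arbitrarily close to one, uniformly in $\theta$. In that case $\Delta(F,\theta)\le\epsilon^2/4$. The replacements in Step 3 above give (4) when the stretch, the gap and $k_*$ are large. The output depends on finitely many quantized past observations, so a shift register and a lookup table compute it. Apply Lem. 3. □

### 4.3 THE MEMORY OF THE RNN BASED FILTER IS OPTIMAL

Put $q=2n+1$. The *response* of a system after a history $Y_k$ is the map

$$(y_{k+1},\dots,y_{k+q})\longmapsto\big(\mathbb E[t_{k+i}|Y_{k+i}]\big)_{1\le i\le q},$$

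with conditional expectations given by Bayes' formula.

**Lemma 5.** *In either case of Thm. 1, there are a cube $\mathcal B\subset\mathbb R^{mq}$ of side $\Theta(\sqrt L)$ and at least $\exp(cL^p)$ systems in the family such that, after all histories with $k\ge1$:*

*(i) on $\mathcal B$, the conditional density of the next $q$ observations is at least $\epsilon^{1/4}$, and the response is $O(\sqrt L)$;*

*(ii) responses of distinct systems, possibly after different histories, are at least $\epsilon^{3/4}$ apart in $L^2(\mathcal B)$.*

*Proof.* See Appendix A.5. □

**Theorem 3.** *Consider any filter $s_k=\Psi_k(s_{k-1},y_k)\in\{0,1\}^d$, $\hat t_k=\Gamma_k(s_{k-1},y_k)$, with fixed $s_0$ and arbitrary measurable maps $\Psi_k,\Gamma_k$. If it $\epsilon$-serves the family in either case of Thm. 1, then $d\ge cL^p$.*

*Proof.* Choose $k$ so large that, for all the finitely many systems of Lem. 5, the errors at times $k+1,\dots,k+q$ are below $\epsilon$. Each system then has a history after which the conditional mean of the sum of these squared errors is at most $q\epsilon^2$.

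This history leaves the filter in some state $s$, which determines the next $q$ outputs as functions of the next $q$ observations. By (i), this map is within $\sqrt q\,\epsilon^{7/8}$ of the true response in $L^2(\mathcal B)$. By (ii), the maps obtained for distinct systems are at least $\epsilon^{3/4}/2$ apart. Their states are therefore distinct, and $2^d\ge\exp(cL^p)$. □

The optimal memory is thus $\Theta(L^{2n+1})$ bits in the direct case and $\Theta(L^{2n+m+1})$ bits in the general case. Among networks whose hidden units carry boundedly many bits, the size in Thm. 1 is optimal up to a power of $\log L$.

**Remark 1 (Process noise is needed).** If $g=0$ is allowed, then no finite $d$ works for small fixed $\epsilon$, even with $n=1$ and $h(x)=x$.

To see this, take signs $\sigma_1,\dots,\sigma_N$ with $N\ge4$. Let $f$ cycle through the points $\sigma_i/2+i/N^2$ and vanish elsewhere. Start at the last point, so that $\mathbb E[x_k|Y_k]=x_k$ for each such system. Now draw the signs uniformly and consider one late period. Given the $N$ observations of that period, the signs have entropy $c_1N$, where $c_1>0$ is absolute. Knowing also the filter state at the start of the period lowers this by at most $d$ bits.

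An $\epsilon$-accurate filter recovers each sign with error probability at most $16\epsilon^2$. Fano's inequality gives $c_1N-d\le NH_2(16\epsilon^2)$, where $H_2$ is the binary entropy. This fails for small $\epsilon$ and large $N$.

## 5 CONCLUSION

For stable systems with nondegenerate Gaussian noise, an RNN based filter needs no finite dimensional statistic, no contraction and no model. One network of polylogarithmic size serves the whole class, and its memory in bits is optimal up to a constant factor.

Like the theorem of [UF], ours is asymptotic and concerns expressive power. The construction uses large weights and needs up to $\exp(O(L^p))$ steps to adapt. We do not determine whether optimal memory is compatible with faster adaptation, or how far the size can be reduced when hidden units have unlimited precision.

## A APPENDIX

Below, $\varphi_S$ is the centered Gaussian density with covariance $S$, and $\varphi_\sigma=\varphi_{\sigma I}$ for a scalar $\sigma$. The transition density is $p(x,x')=\varphi_{\Sigma(x)}(x'-f(x))$.

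### A.1 PROOF OF LEM. 1

The vectors $\xi_i=\Sigma(x_{i-1})^{-1/2}g(x_{i-1})w_{i-1}$ are independent standard Gaussians, and

$$|x_k|_*\le\rho^k|x_0|_*+C\sum_{i=1}^k\rho^{k-i}(1+|\xi_i|).$$

This gives the moment bounds at finite times.

We use Harris' theorem in the form of Hairer & Mattingly (2011). Suppose a Markov kernel $\mathsf P$ satisfies $\mathsf PV\le\rho V+C_1$ for some $V\ge0$. Suppose also that $\mathsf P(x,\cdot)\ge\alpha\nu$ on $\{V\le R\}$, where $\alpha>0$, $\nu$ is a probability measure and $R>2C_1/(1-\rho)$. Then there is a unique invariant law. The TV distance to it after $j$ steps from $x$ is at most $C(1+V(x))e^{-cj}$, with constants depending only on $\rho,C_1,\alpha,R$.

Take $V=|\cdot|_*$ and let $\nu$ be uniform on the unit ball. The bounds on $f$ and $\Sigma$ give both hypotheses with uniform constants. The exponential moment bound passes to the limit $\pi$. □

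### A.2 PROOF OF LEM. 2

Let $k$ be large and let $Z=(y_{k-T+1},\dots,y_k)$. For $k-T\le i\le k$ put

$$M_i=\mathbb E[t_k\mid x_0,\dots,x_i,Y_k].$$

By the Markov property, $M_i$ is a function of $(x_i,Z)$. The sequence is a martingale bounded in $L^4$, so some $i<k$ has $\|M_{i+1}-M_i\|^2\le C/T$.

Given $Z$, the law of $(x_i,x_{i+1})$ has the form $p(x,x')\alpha(dx)\beta(dx')$, where $\alpha$ and $\beta$ depend on $Z$. For $R\ge1$ let $E=\{|x_i|,|x_{i+1}|\le R\}$. On this set $e^{-CR^2}\le p\le C$, and $\mathbb P(E^c)\le Ce^{-cR^2}$.

Let $a(Z)$ be the average of $M_{i+1}$ under $\beta$ restricted to the ball of radius $R$ and normalized. Apply Jensen's inequality under $\alpha\otimes\beta$ and use the two bounds on $p$. This gives

$$\mathbb E\big[|M_i-a(Z)|^2\mathbb 1_E\big]\le e^{CR^2}\|M_i-M_{i+1}\|^2.$$

Let $(M_i',E')$ be a conditionally independent copy given $Z$. Then

$$\|M_i-\mathbb E[M_i|Z]\|^2=\tfrac12\|M_i-M_i'\|^2.$$

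On $E\cap E'$, compare both copies with $a(Z)$. On its complement, use Cauchy–Schwarz and the $L^4$ bound. We obtain

$$\|M_i-\mathbb E[M_i|Z]\|^2\le C\big(e^{CR^2}/T+e^{-cR^2}\big)\le CT^{-c},$$

by taking $R^2$ to be a small multiple of $\log T$. For bounded $T$ the last estimate is trivial.

We have $\mathbb E[M_i|Z]=\mathbb E[t_k|Z]$ and $\mathbb E[M_i|Y_k]=\mathbb E[t_k|Y_k]$. Conditioning on $Y_k$ therefore yields

$$\big\|\mathbb E[t_k|Y_k]-\mathbb E[t_k|Z]\big\|^2\le CT^{-c}.$$

By Lem. 1 and the TV-continuity of the MMSE, $\|t_k-\mathbb E[t_k|Z]\|^2\to e_T$. Identity (2) finishes the proof. □

### A.3 PROOF OF LEM. 3

**Step 1: The network.** Normalize the activation $\varsigma$ to have limits $0$ at $-\infty$ and $1$ at $+\infty$. Build a threshold network as follows.

- Read coordinate $i$ of the old state by $\mathbb 1\{s_{k-1,i}-\frac12-y_{k,1}/R>0\}$, where $R$ is large.
- Compute $[y_k]$ by bisection. Each bit compares a coordinate with a grid point that is affine in the earlier bits. This takes $O(b^2)$ weights.
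- Implement each AND, OR and NOT gate by one threshold unit with margin $\frac12$.

Now replace every $\mathbb 1\{u>0\}$ by $\varsigma(Gu)$. Read the output affinely from its bits. Since $\varsigma$ is bounded, the output is bounded independently of $G$ and $R$.

**Step 2: Regular steps.** Fix a margin $\mu>0$. Call step $k$ *regular* if:

- $|y_{k,1}|\le R/4$;
- all $d$ reading arguments $s_{k-1,i}-\frac12-y_{k,1}/R$ have modulus at least $\mu$;
- every coordinate of $y_k$ is at least $\mu$ from the grid.

The noise $v_k$ is independent of $(s_{k-1},x_k)$ and has bounded density. For large $k$ and every $G$, the probability of an irregular step is therefore at most

$$C/R^2+C(dR+2^b)\mu.$$

Choosing $R$ and then $\mu$ makes this arbitrarily small.

Fix $0<\zeta<1/4$. By induction through the units, the following holds for large $G$. At every regular step, $s_k$ is coordinatewise within $\zeta$ of the digital successor of the string that was read. If $s_{k-1}$ was already within $\zeta$ of a binary string, then that string is the one read.

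Consequently, if steps $k-k_*,\dots,k$ are regular, the network follows the digital filter started from the rounding of $s_{k-k_*}$.

**Step 3: The error.** That starting state is a function of $Y_{k-k_*}$. By the Markov property, the expected loss of the digital filter at time $k$ is at most the mean of the integrand of (4) at $x=x_{k-k_*}$. This integrand grows at most quadratically. By Lem. 1 and (3), its mean converges to the integral in (4).

By Cauchy–Schwarz and the uniform fourth moment bound, we can choose $R,\mu,\zeta$ so that irregular steps and the $\zeta$-error add at most $\epsilon^2/8$. Thus $\limsup_k\|\hat t_k-t_k\|^2\le e_T+5\epsilon^2/8$. By (2) and Lem. 2, the asymptotic squared error is at most $7\epsilon^2/8$. For the digital filter itself, the same argument applies without the added term. □

### A.4 PROOF OF LEM. 4

**Step 1: Splitting a Gaussian.** Let $\sigma>0$ be fixed and $S\succcurlyeq2\sigma I$ in dimension $l$. Uniformly in $x$ and $\mu$,

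$$\sum_{z\in r^{-1}\mathbb Z^l}r^{-l}\varphi_{S-\sigma I}(z-\mu)\,\varphi_\sigma(x-z)=\big(1+O(e^{-cr^2})\big)\varphi_S(x-\mu).\tag{7}$$

Indeed, the product of the two densities is $\varphi_S(x-\mu)$ times a Gaussian density in $z$. That density has covariance $\sigma(I-\sigma S^{-1})$, which lies between $\sigma I/2$ and $\sigma I$, and its mean has norm at most $|x|+|\mu|$. Poisson summation shows that its Riemann sum is $1+O(e^{-cr^2})$.

Write $\approx$ for equality up to such a factor. With $\sigma=1/(2K)$,

$$p(x,x')\approx\sum_zD(x,z)\varphi_\sigma(x'-z),\qquad D(x,z)=r^{-n}\varphi_{\Sigma(x)-\sigma I}(z-f(x)).\tag{8}$$

We next obtain a factorization

$$\varphi_\sigma(x-z)\varphi_1(y-h(x))\approx\sum_uE_y(z,u)\psi_u(x),\tag{9}$$

in which $E_y$ does not depend on the system.

In the general case, let $u=(z',a)\in r^{-1}\mathbb Z^{n+m}$. Splitting the second factor by (7) gives

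$$E_y(z,u)=\mathbb 1_{z=z'}\varphi_{1/2}(y-a),\qquad\psi_u(x)=r^{-m}\varphi_\sigma(x-z')\varphi_{1/2}(a-h(x)).$$

In the direct case, put $2\tau=\sigma/(1+\sigma)$ and $\bar z=(z+\sigma y)/(1+\sigma)$. The left side of (9) equals $\varphi_{1+\sigma}(y-z)\varphi_{2\tau}(x-\bar z)$. Splitting the last factor gives, for $u\in r^{-1}\mathbb Z^n$,

$$E_y(z,u)=r^{-n}\varphi_{1+\sigma}(y-z)\varphi_\tau(u-\bar z),\qquad\psi_u(x)=\varphi_\tau(x-u).$$

**Step 2: A finite model.** For $j\le2T$, consider the measure

$$\pi(dx_0)\prod_{i=1}^jD(x_{i-1},z_i)E_{y_i}(z_i,u_i)\psi_{u_i}(x_i)\,dx_i\,dy_i,$$

with counting measure in $z_i$ and $u_i$. Up to a factor $1+O(Te^{-cr^2})$, it is the following probability law. Draw the stationary system. Then draw each $z_i$, and then each $u_i$, with probabilities proportional to the summands of (8) and (9).

By Lem. 1 and the mean and covariance bounds in Step 1, all $z_i,u_i,y_i$ have uniform Gaussian tails under this law. Restrict all their coordinates to $[-r,r]$ and call the resulting measure $\mathbb M$. Its marginal on $(x_j,Y_j)$ is within $CTe^{-cr^2}$ of the stationary law in TV.

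There remain $O(L^n)$ values of $z$. The number of values of $u$ is $O(L^{n+m})$ in the general case and $O(L^n)$ in the direct case.

Let $\bar t$ be $t$ clipped coordinatewise to $[-r,r]$. Define the tables

$$\mu(z)=\int D(x,z)\,\pi(dx),\qquad A(u,z)=\int\psi_u(x)D(x,z)\,dx,$$

$$\gamma(u)=\int\psi_u(x)\,dx,\qquad\beta(u)=\int\psi_u(x)\big(\bar t(x)+2r\mathbf 1\big)\,dx.$$

The conditional mean of $\bar t(x_j)$ given $Y_j$ under $\mathbb M$ is

$$F(Y_j)=\frac{\mu E_{y_1}AE_{y_2}\cdots AE_{y_j}\beta}{\mu E_{y_1}AE_{y_2}\cdots AE_{y_j}\gamma}-2r\mathbf 1.\tag{10}$$

Extend $F$ to all observations by clamping them.

For any estimator with values in $[-r,r]^{\dim t}$, the risks for $\bar t$ under $\mathbb M$ and under the stationary law differ by at most $Cr^2Te^{-cr^2}$. The function $F$ minimizes the first of these risks. Also $\|t-\bar t\|\le Ce^{-cr^2}$ in stationarity. Hence

$$\mathbb E_\pi|F(Y_j)-t_j|^2\le e_j+Cr^2Te^{-cr^2}.\tag{11}$$

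**Step 3: Finite precision.** Every table entry lies in $[e^{-Cr^2},Cr]$. For the lower bound, restrict the integral to a ball of constant radius. The nonzero entries of $E_y$ obey the same bounds for $y\in[-r,r]^m$, and their logarithms are $O(r)$-Lipschitz in $y$ there.

Let $\omega$ encode the four tables in floating point, with $O(r^2)$ bits per entry and relative error $2^{-r^2}$. Decode arbitrary strings by clamping entries to the stated range. There are $O(L^{p-1})$ entries, so $B=O(L^p)$.

Evaluate (10) recursively, storing the row vector $\mu E_{y_1}A\cdots E_{y_j}A$ without normalization. For $j\le2T$ its exponents are $O(Tr^2)$, so $O(L)$ bits per entry suffice. The register thus has $O(L^{n+1})$ bits.

The ratio in (10) uses only sums, products and a quotient of nonnegative numbers. Its relative error, including input quantization, is therefore at most $CTr^C2^{-r^2}$. Subtract $2r\mathbf 1$, round and clip to define $F_\omega$. Since $T\le\epsilon^{-C}$ and $e_j\le e_T$ for $j>T$, a large $C_0$ turns (11) into (ii).

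Each step requires $O(L^{p-1})$ arithmetic operations and exponentials at $O(L)$-bit precision. The arguments of the exponentials have size $O(L)$. Each such operation takes time $L\log^{O(1)}L$ on a multitape Turing machine (Brent (1976)). Time $\ell$ on such a machine is simulated by a circuit with $O(\ell\log\ell)$ gates (Pippenger & Fischer (1979)). This proves (i). □

### A.5 PROOF OF LEM. 5

In this subsection put

$$N=\lfloor c_0L\rfloor,\qquad r=\sqrt N,\qquad\delta=\epsilon^{1/(4q)},\qquad\mathcal B=[0,2r]^{mq}.$$

The letter $H$ denotes a quantity $e^{CN}$, where $C$ may change finitely many times and does not depend on $c_0$. Choosing $c_0$ small at the end makes each $H$ smaller than any prescribed positive power of $1/\epsilon$. We write $y_1,\dots,y_q$ for the observations that follow the history.

**Step 1: Exponential polynomials.** Fix $l$ and positive constants $\lambda_1,\dots,\lambda_l$, and let

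$$G(y)=\sum_{i\in\{0,\dots,N\}^l}c_i\exp\Big(\sum_{s=1}^l\lambda_si_sy_s/r\Big).$$

For every grid $\mathcal G=o+r^{-1}\{0,\dots,N\}^l$ with $o\in[0,1/r]^l$,

$$\max_i|c_i|\le H\max_{\mathcal G}|G|,\qquad\text{and hence}\qquad\max_i|c_i|\le H\|G\|_{L^2([0,2r]^l)}.\tag{12}$$

In one variable, $G$ is a polynomial of degree at most $N$ in $e^{\lambda y/r}$. The interpolation nodes are bounded, and nodes $j,j'$ are at least $\lambda|j-j'|/N$ apart. The coefficients of the $j$-th Lagrange polynomial are thus at most $(CN)^N/(j!(N-j)!)\le H$. Tensor products give the first bound. Squaring it and integrating over $o$ gives the second.

**Step 2: The systems.** Take $\Sigma=I$ and $x_0=0$. For $i,l\in\{0,\dots,N\}^n$ put

$$\xi_i=r\mathbf 1+i/r,\qquad\zeta_l=\rho\,l/r.$$

Attach to each $\xi_i$ at most $N^C$ disjoint Borel sets, called *patches*, each of volume at most $\delta$. Place them in the cube with lower corner $\xi_i$ and side $(N^C\delta)^{1/n}$. These cubes are disjoint.

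On each patch $f$ equals some $\zeta_l$, and elsewhere $f=0$. Patches lie in $\{|x|\ge r\sqrt n\}$, so $|f(x)|\le\rho|x|$. Write $z_k=f(x_{k-1})$.

Suppose a patch at $\xi_i$ has volume $\theta$, and $\chi$ has a bounded Lipschitz constant. Then

$$\int_{\text{patch}}\chi=\theta\chi(\xi_i)+O(H\delta^{1+1/n}).\tag{13}$$

In both constructions below, every predictive law of an observation is a mixture of Gaussians with covariance $I$ or $2I$ and means of norm $O(r)$. The conditional density on $\mathcal B$ is therefore at least $1/H$, and the responses there are $O(r)$. This proves (i).

**Step 3: The direct case.** For each $i$, and each $l$ with $l_1\ge1$, use a patch at $\xi_i$ of volume $\theta_{il}$ on which $f=\zeta_l$.

Given $z_k$ and $Y_k$, the state $x_k$ has law $\mathcal N((z_k+y_k)/2,I/2)$. Its posterior density is thus bounded, and $\mathbb P(z_{k+1}\ne0|Y_k)\le H\delta$ after every history. On $\mathcal B$, likelihood ratios between different values of $z$ lie in $[1/H,H]$. After observing $y_1$, the density of $x_{k+1}$ is therefore $\varphi_{1/2}(x-y_1/2)+O(H\delta)$, uniformly in $x$. By (13), for $l_1\ge1$,

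$$\mathbb P(z_{k+2}=\zeta_l\mid Y_{k+1})=\sum_i\theta_{il}\varphi_{1/2}(\xi_i-y_1/2)+O(H\delta^{1+1/n}).$$

Observing $y_2$ multiplies this by $\exp(\zeta_l\cdot y_2/2-|\zeta_l|^2/4)$ and divides it by $1+O(H\delta)$. We have $2\mathbb E[x_{k+2}|Y_{k+2}]-y_2=\mathbb E[z_{k+2}|Y_{k+2}]$, and the first coordinate of this vector equals

$$e^{r\mathbf 1\cdot y_1-|y_1|^2/4}\sum_{i,l}\theta_{il}c_{il}\exp\Big(\frac{i\cdot y_1}r+\frac{\rho\,l\cdot y_2}{2r}\Big)+O(H\delta^{1+1/n}).$$

The coefficients $c_{il}=\varphi_{1/2}(\xi_i)e^{-|\zeta_l|^2/4}\zeta_{l,1}$ and the prefactor lie in $[1/H,H]$. They depend on neither the system nor the history.

Let each $\theta_{il}$ range over the multiples of $\delta^{1+1/(2n)}$ in $[0,\delta]$. By (12), distinct arrays have responses at distance at least

$$\delta^{1+1/(2n)}/H-H\delta^{1+1/n}\ge\epsilon^{3/4}.$$

There are at least $N^{2n}$ entries, each with $e^{cL}$ possible values. This gives $\exp(cL^{2n+1})$ systems.

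**Step 4: The general case, encoding.** Let

$$\mathcal A=\{j/(r\sqrt m):j\in\{0,\dots,N\}^m\}.$$

For each $i,l$ and each symbol $a\in\mathcal A\setminus\{0\}$, use a patch at $\xi_i$ of volume $\theta_{ial}$ on which $(h,f)=(a,\zeta_l)$. Elsewhere $h=0$. Then $|h(x)|\le|x|$.

Put $\Phi(l,i)=\varphi_1(\xi_i-\zeta_l)$. For $a\ne0$, (13) gives

$$M_a(l,l'):=\mathbb P\big(h(x_k)=a,\ z_{k+1}=\zeta_{l'}\mid z_k=\zeta_l\big)=\sum_i\Phi(l,i)\theta_{ial'}+O(H\delta^{1+1/n}).$$

Up to diagonal factors with entries in $[1/H,H]$, the matrix $\Phi$ is $(e^{\rho\,i\cdot l/N})$. By (12), it is invertible and $\Phi^{-1}$ has norm at most $H$.

Given arbitrary matrices $X_a$ with entries in $[0,1]$, choose

$$\theta_{\cdot al'}=\tfrac\delta2\mathbf 1+\delta'\Phi^{-1}X_a(\cdot,l'),$$

where $\delta'=\delta/H$ is small enough to keep all volumes in $[0,\delta]$. Reserve a nonzero symbol $a^\circ$ with $X_{a^\circ}=0$. Let $\nu$ be the law of $z_{k+1}$ given the history. Then, for nonzero symbols $a_1,\dots,a_q$,

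$$\nu\prod_{s=1}^q(M_{a_s}-M_{a^\circ})\mathbf 1=(\delta')^q\big(\nu X_{a_1}\cdots X_{a_q}\mathbf 1+O(H\delta^{1/n})\big).\tag{14}$$

The left side is a signed sum of $2^q$ conditional probabilities of words $(h(x_{k+1}),\dots,h(x_{k+q}))$.

Put $N'=\lfloor N/(4n)\rfloor$. For each coordinate $s\le n$ and each $0\le j<N'$, reserve two further nonzero symbols:

- a *write* symbol, whose $X$ is the stochastic matrix that sets coordinate $s$ of $l$ to $j$;
- a *test* symbol, whose $X$ is the diagonal projection onto $\{l:l_s=j\}$.

At least $N^m/3$ nonzero symbols remain free. For a free symbol $a$ and $l,l'\in\{0,\dots,N'-1\}^n$, let $X_a(l,l')$ range over the multiples of $\delta^{1/(2n)}$ in $[0,1]$. Set its other entries to zero. This gives $\exp(cL^{2n+m+1})$ systems.

Consider the word of length $q=2n+1$ that writes $l$, applies $a$, and tests for $l'$. For this word, $\nu X_{a_1}\cdots X_{a_q}\mathbf 1=X_a(l,l')$, whatever $\nu$ is. By (14), any two distinct systems, after any histories, differ in some word probability by at least $\delta^{q+1/(2n)}/H$.

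**Step 5: The general case, decoding.** It remains to show that responses determine word probabilities stably. The conditional density of $y_s$, divided by $\varphi_1(y_s)$, is

$$\Lambda_s=\sum_{a\in\mathcal A}p_a\,e^{a\cdot y_s-|a|^2/2}.$$

Here $(p_a)$ is a probability vector depending on the history and on $y_1,\dots,y_{s-1}$. On $\mathcal B$ we have $1/H\le\Lambda_s\le H$. The $s$-th component of the response is $\nabla_{y_s}\log\Lambda_s$.

Mark a second system and history by primes, and fix $y_1,\dots,y_{s-1}$. Let $\eta$ be the distance between the two gradients in $L^2([0,2r]^m)$. The Poincaré inequality on this cube gives a constant $\lambda\in[1/H,H]$ with

$$\|\Lambda_s-\lambda\Lambda_s'\|_{L^2}\le H\eta.$$

By (12), $|p_a-\lambda p_a'|\le H\eta$ for all $a$. Summing over $a$ gives $|1-\lambda|\le H\eta$. Hence $\|\Lambda_s-\Lambda'_s\|_{L^2}\le H\eta$.

Now integrate over the remaining variables and telescope the product. If the responses are at distance $\eta_0$ in $L^2(\mathcal B)$, then $\prod_s\Lambda_s$ and $\prod_s\Lambda_s'$ are at distance at most $H\eta_0$. Moreover,

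$$\prod_{s=1}^q\Lambda_s=\sum_{a_1,\dots,a_q}\mathbb P(a_1,\dots,a_q\mid Y_k)\exp\Big(\sum_s\big(a_s\cdot y_s-|a_s|^2/2\big)\Big).$$

By (12), all word probabilities differ by at most $H\eta_0$. For distinct systems, Step 4 now gives

$$\eta_0\ge\delta^{q+1/(2n)}/H\ge\epsilon^{1/2}/H\ge\epsilon^{3/4}.$$

This proves (ii). □
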